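# Dynamic Pricing with a Common Price in Many Evolving Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm posts one price on $M$ local markets in each of $T$ periods and observes each market's sales. As in the model of Chen, Wen and Xie, local demand is unknown and piecewise linear in time. It jumps at zeroth-order change-points and bends at first-order change-points. We ask how regret depends on the number of markets and on how many markets each change affects.

Let change-point $j$ affect $s_j$ markets. Let $N_0$ be the sum of $s_j$ over zeroth-order change-points, and $N_1$ the sum of $\min\{s_j,\sqrt M\}$ over first-order change-points. For a fixed number of prices and a long enough horizon, the minimax regret is, up to logarithmic factors,
$$\sqrt{T\left(M+\sqrt M\,N_1+N_0\min\{N_0,M\}\right)}.$$
It is thus $M^{1/2}\sqrt T$ without changes, $M^{3/4}\sqrt T$ when each market changes trend a few times, and $M\sqrt T$ when all markets may jump once. In the middle case, every policy that sees only total sales loses order $M\sqrt T$. Our policy corrects the sum of local forecasts using the error in the total. If all changes are first-order, a variant attains the optimal rate without knowing their number or extent. We prove that such adaptation is impossible for zeroth-order changes.

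*Key words:* dynamic pricing, online learning, change-points, hierarchical forecasting, minimax regret

## 1. Introduction

A retail chain often charges the same price in all its regions, although the regions do not move together. Sales may level off in one city while they are still growing in another. A competitor may enter a few regions, whereas a recession reaches all of them at once.

Having many markets helps such a firm to learn. Revenue grows like the number of markets $M$, while the noise in total sales grows like $\sqrt M$. But every market also brings its own change-points. Many local changes, each too small to see, can together move the best common price.

Chen, Wen and Xie (henceforth CWX) introduced a model of this situation. They call a period a change-point if at least one market changes, so a change in one market counts as much as a change in all. We ask what a change costs as a function of the number of markets it affects, and how much of the advantage of scale remains.

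### 1.1. Our Contributions

1. **The minimax regret.** We determine it for every list of change types and sizes (Theorems 1 and 2). A first-order change in $s$ markets counts as a fraction $\min\{1,s/\sqrt M\}$ of a global one. The exponent $3/4$ comes from this rule.
2. **The value of local data.** With $M$ single-market trend changes, any policy that uses only total sales is worse than optimal by a factor $M^{1/4}$, up to logarithms (Theorem 1, Part 2). This covers every non-stationary bandit algorithm run on total revenue.
3. **A forecaster for sums.** For a sum of $M$ series with a few trend changes each, we give a polynomial-time forecaster with cumulative squared error $\tilde O(M^{3/2})$ (Lemma 4). Adding up the guarantees of separate local forecasters gives only $\tilde O(M^2)$.
4. **What the firm must know.** If all changes are first-order, it needs no further information about them (Theorem 3). But a policy with regret $\tilde O(\sqrt{MT})$ in the absence of changes can lose order $M^{3/2}\sqrt T$, up to logarithms, from one global jump. We find the optimal trade-off between these two regrets.

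We present the model in §2, lower bounds in §3, algorithms in §4 and their analysis in §5. Examples are in §6, and §7 concludes. The appendices contain all proofs.

### 1.2. Literature Review

Our work draws on three streams of literature.

**Pricing in changing environments.** Besbes and Zeevi (2011), Keskin and Zeevi (2017) and Jiang and Zhao (2026) obtain optimal rates for a single stream of demand. CWX is the closest paper, and we differ from it in two ways.

1. The leading terms of their upper bound are linear in $M$, and the bound requires well-separated change-points. Ours has the optimal dependence on $M$ and requires no separation.
2. They state that one first-order change-point forces regret of order $T^{2/3}$. This is incompatible with our Theorem 2, and also with the earlier bound of Manegueu et al. (2021). In the version we consulted, the proof considers the prices posted in a subset of periods and counts the Kullback–Leibler divergence of those periods only. Those prices, however, depend on all earlier sales.

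**Non-stationary bandits.** Auer et al. (2019), Wei and Luo (2021) and Suk and Kpotufe (2022) adapt to an unknown number of changes. Levy et al. (2026) study changes confined to a class of arms, whereas ours are confined to some summands of every arm's reward. Manegueu et al. (2021) treat piecewise polynomial means. With $J$ change-points, their result gives $\tilde O(M\sqrt{(J+1)T})$ here. For $M$ single-market trend changes this is $M^{3/2}\sqrt T$, against our $M^{3/4}\sqrt T$. Our lower bounds for jumps adapt the hidden-interval argument of Garivier and Moulines (2011).

**Estimating and forecasting sums.** Cai and Low (2004) and Collier et al. (2017) estimate the sum of a sparse Gaussian mean vector. The threshold $\sqrt M$ and the mixture argument in our Lemma 5 come from this literature. Hyndman et al. (2011) and Brégère and Huard (2020) reconcile local and total forecasts, the latter with guarantees against fixed linear combinations. Cao et al. (2018) detect a slope change shared by an unknown subset of sensors. We know of no earlier minimax result for pricing or forecasting over many series with separate change-points.

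## 2. Model

There are $M\ge2$ markets, $T\ge2$ periods and $K\ge2$ prices $p_1,\dots,p_K\in(0,1]$. In period $t$ the firm posts the price with index $\pi_t$ on all markets and observes sales $X_t^m\in\{0,1\}$. Given the past and $\pi_t=k$, the sales are independent with means $\mu_t^m(k)$.

**Demand.** There are change-points $1<\tau_1<\dots<\tau_J\le T$. Put $\tau_0=1$ and $\tau_{J+1}=T+1$. Then
$$\mu_t^m(k)=\left(a_j^m+b_j^m\,t/T\right)\theta_j^m(k),\qquad \tau_j\le t<\tau_{j+1}.\tag{1}$$
The first factor is the market size. The second is the purchase probability, which is nonincreasing in the price. Both lie in $[0,1]$, and $|b_j^m|\le1$. This is the model of CWX, with independence across markets and the slope bound made explicit.

**Definition 1.** The change-point $\tau_j$ is *first-order* if the formulas (1) for $j-1$ and $j$ agree at $t=\tau_j$ for all $m$ and $k$. Otherwise it is *zeroth-order*. It *affects* market $m$ if the two formulas are different functions of $t$ for some $k$. Its *breadth* $s_j\ge1$ is the number of markets it affects.

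A *profile* is an unordered list of pairs (order, breadth). An instance *conforms* to a profile if its change-points can be assigned to distinct entries of the same order and at least the same breadth. For an instance or a profile, let $\mathcal N_0$ and $\mathcal N_1$ index the changes of each order, and define
$$N_0=\sum_{j\in\mathcal N_0}s_j,\qquad N_1=\sum_{j\in\mathcal N_1}\min\{s_j,\sqrt M\},\qquad \Gamma=M+\sqrt M\,N_1+N_0\min\{N_0,M\}.$$
A conforming instance has no larger $\Gamma$ than the profile.

**Regret.** Expected revenue is $g_t(k)=p_k\sum_m\mu_t^m(k)$. A policy may randomize and knows $M$, $T$ and the prices. Its regret is
$$\mathrm{Regret}^\pi(T)=\mathsf E\sum_{t=1}^T\left(\max_k g_t(k)-g_t(\pi_t)\right).$$

We write $\Lambda=30\log(MT)$. The letters $c$, $C$ and $C_0$ denote positive absolute constants, and $c$ and $C$ may change between occurrences. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\Lambda$ and treat $K$ as fixed.

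## 3. Lower Bounds on Regret

**Theorem 1.** *For every $K\ge2$ there is a set of $K$ prices with the following properties.*

1. *For every profile and every $T\ge C_0\left(\Gamma+(N_1/\sqrt M)^3\right)$, every policy has regret at least $c\sqrt{\Gamma T}$ on some conforming instance.*
2. *Suppose a profile has $J_1\ge3$ first-order entries and $T\ge C_0MJ_1^3$. Every policy that observes only total sales has regret at least $c\sqrt{MJ_1T}$ on some conforming instance.*
3. *Fix a policy and $1\le s\le M$. Let $\mathcal R_0$ be its worst regret over instances without change-points. Let $\mathcal R_1$ be its worst regret over instances whose only change-point is zeroth-order with breadth $s$. Then*
$$(\mathcal R_0+s)(\mathcal R_1+s)\ge s^2(T-1)/256.$$

We outline where the exponent $3/4$ comes from. Half of the markets favor a low price and half a high price, so that the two prices tie. Divide the horizon into about $\sqrt M$ windows of length $L\approx T/\sqrt M$. In each window, about $\sqrt M$ random markets from one half grow by about $L^{-1/2}$ and shrink back.

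No single market reveals this movement, and the combined movement $\sqrt{M/L}$ is only as large as the noise in the total. The firm therefore loses order $\sqrt{M/L}$ per period, or $M^{3/4}\sqrt T$ in all. This holds even if the change times are announced and no market changes more than three times (Remark 1 in Appendix A).

## 4. Reconciled Forecast (RF) Algorithm

The algorithm forecasts total demand at each price and randomizes in favor of prices with high forecast revenue. We assume $K\le T/\sqrt M$. Otherwise every policy has regret at most $MT<KM^{3/2}$, and our upper bounds hold trivially. Let $H=\lceil T/\sqrt M\rceil$.

### 4.1. The RF Algorithm

The input is a guess $\hat\Gamma>0$ of $\Gamma$. Set $\gamma=\sqrt{T/(\Lambda^3\hat\Gamma)}$.

1. For each price $k$, run the forecaster of §4.2 on the sales observed at that price. Let $\hat g_t(k)$ be $p_k$ times its forecast.
2. Divide the horizon into batches of $H$ periods. In the first $K$ periods of each batch, post prices $1,\dots,K$ in turn.
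3. In every other period, let $\hat k$ maximize $\hat g_t$. Post each $k\ne\hat k$ with probability
$$q_t(k)=\frac1{K+\gamma\left(\hat g_t(\hat k)-\hat g_t(k)\right)},$$
and post $\hat k$ with the remaining probability.

Step 3 is the rule of Abe and Long (1999) and Foster and Rakhlin (2020).

### 4.2. Sub-algorithm: The Reconciled Forecaster

Fix a price $k$ and constants $c^m\in[0,1]$, which equal 1 in §4.1. The forecaster receives the values $Z_t^m=c^mX_t^m$ in some of the periods in which $k$ is posted. We call these *observation periods* and require two properties:

- Whether $t$ is an observation period is settled before its sales occur.
- Consecutive observation periods are at most $4T/\sqrt M$ apart.

Write $\mu_t^m=c^m\mu_t^m(k)$, $Y_t=\sum_mZ_t^m$ and $y_t=\sum_m\mu_t^m$. The goal is to forecast $y_t$. Whenever we discuss the forecaster, sums over time run over observation periods only.

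Let $R=4\sqrt{M\Lambda}$ and $x_t=(1,t/T)^\top$. For $v\le t$, define ridge estimates and their widths by
$$V_{v,t}=\frac{\mathrm{Id}}M+\sum_{v\le i<t}x_ix_i^\top,\qquad \hat\mu_{v,t}^m=x_t^\top V_{v,t}^{-1}\sum_{v\le i<t}x_iZ_i^m,\qquad w_{v,t}=\sqrt{\Lambda\,x_t^\top V_{v,t}^{-1}x_t}.$$

A *test* $h$ consists of a market $m$, an interval of periods, and a line $\ell(t)=\ell_0+\ell_1t/T$. The coefficients $\ell_0\in[-2,2]$ and $\ell_1\in[-1,1]$ are multiples of $1/(MT)$. The set $\mathcal H$ of tests satisfies $|\mathcal H|\le15(MT)^4\le e^\Lambda$.

There is one *expert* for each starting period $u\in\{1,\dots,T\}$. It forecasts $f_{u,t}=0$ for $t<u$, and follows Steps 1 and 2 for $t\ge u$. Step 3 combines the experts.

1. **(Forecast each market)** Start from $\hat\mu_{u,t}^m$. Project it successively onto $[\hat\mu_{v,t}^m-2w_{v,t},\,\hat\mu_{v,t}^m+2w_{v,t}]$ for $v=u,\dots,t$, and finally onto $[-1,2]$. Call the result $\tilde\mu_t^m$.

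2. **(Correct the sum)** For a test $h$, put $h_t=\ell(t)-\tilde\mu_t^m$ if $t$ lies in its interval, and $h_t=0$ otherwise. Thus $|h_t|\le5$. The expert keeps weights $W_h$, initially $1/|\mathcal H|$, and forecasts
$$f_{u,t}=\sum_m\tilde\mu_t^m+\sum_{h\in\mathcal H}W_hh_t.$$
An observation period is *active* if $w_{u,t}\le1$. After an active period, let $z_t$ be the projection of $(Y_t-f_{u,t})/R$ onto $[-1,1]$, and multiply each $W_h$ by $1+z_th_t/10$. These weights are not normalized.

3. **(Combine starting periods)** Output $\hat y_t=0$ up to and including the first observation period. Afterwards, let $t^-$ be the last observation period before $t$, and let $\Pi_t$ be the projection onto $[Y_{t^-}-R,\,Y_{t^-}+R]$. Output
$$\hat y_t=\sum_u\omega_u\,\Pi_tf_{u,t},$$
where initially $\omega_u=1/T$. After each such observation, multiply $\omega_u$ by $\exp\left(-(\Pi_tY_t-\Pi_tf_{u,t})^2/(8R^2)\right)$ and normalize. Then replace $\omega_u$ by $(1-1/T)\omega_u+1/T^2$.

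Step 2 produces the gain. After Step 1 each local error is small, but the errors may all have the same sign. On each linear piece, a market's error is close to one test of small norm. Step 2 uses the error in the total to learn the sum of these tests, without having to identify them.

Step 1 is a form of Lepski's (1991) window selection. The update in Step 2 combines the unnormalized weights of Kivinen and Warmuth (1997) with the product rule of Cesa-Bianchi et al. (2007). Step 3 is the fixed-share method of Herbster and Warmuth (1998).

### 4.3. A Tuning-Free Variant

Suppose all change-points are first-order. Suppose also, as CWX do, that all $\mu_t^m(k)$ are at least a known $\underline\mu>0$. The ratio $\mu_t^m(k)/\mu_t^m(a)$ is then constant in $t$ for any two prices $a$ and $k$. Indeed, it is constant between change-points by (1), and the two formulas agree at a first-order change-point. So sales at one price can be used to forecast demand at another.

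The variant works in *rounds* of two periods, posting an *anchor* $a$ and then a *challenger* $k$. Let $n_0=\lceil8\Lambda/\underline\mu\rceil$.

1. **(Estimate ratios)** When the number of rounds played with the pair $(a,k)$ reaches $n\in\{n_0,2n_0,4n_0,\dots\}$, put $\nu=\lfloor\underline\mu n/2\rfloor$. For each market, count its challenger sales in these rounds, up to and including the round of its $\nu$th anchor sale. Use all $n$ rounds if there is no such sale. Let $\hat r^m$ be the count divided by $\nu$, so that $\hat r^m\le4/\underline\mu$.

2. **(Forecast)** At the same time, replace the pair's forecaster by a new one with $c^m=\underline\mu\hat r^m/4$. It observes the first period of every later round with anchor $a$, whatever the challenger. Let $\hat y_t(k|a)$ be $4/\underline\mu$ times its output, and set
$$\beta(a,k)=\frac4{\underline\mu}\left(\sqrt{\frac{M\Lambda}n}+\frac MT\right),\qquad U_t(k|a)=p_k\left(\hat y_t(k|a)+\beta(a,k)\right).$$
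Until the pair has been played $n_0$ times, $U_t(k|a)=\infty$.

3. **(Price)** In the first $K$ rounds of each batch of $H$ rounds, play $(1,1),\dots,(K,K)$. In any other round, starting in period $t$, let $\kappa(a)$ maximize $U_t(\cdot|a)$. Choose a cycle of the map $\kappa$, possibly a fixed point. Draw $a$ uniformly from this cycle and play $(a,\kappa(a))$.

Step 1 is inverse binomial sampling (Haldane 1945). Step 3 uses the stationary-distribution device of Blum and Mansour (2007).

## 5. Performance of the RF Algorithm

### 5.1. Main Results

**Theorem 2.** *On every instance, the RF algorithm satisfies*
$$\mathrm{Regret}^{\mathrm{RF}}(T)\le CK\Lambda^{3/2}\sqrt T\left(\sqrt{\hat\Gamma}+\Gamma/\sqrt{\hat\Gamma}\right)+2KM^{3/2}.$$

Taking $\hat\Gamma$ to be the profile's value of $\Gamma$ and applying Theorem 1 gives the minimax rate. The worst case is taken over price sets and conforming instances.

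**Corollary 1.** *For fixed $K$, every profile and every $T\ge C_0\left(\Gamma+(N_1/\sqrt M)^3+M^3/\Gamma\right)$, the minimax regret is $\tilde\Theta(\sqrt{\Gamma T})$.*

The input $\hat\Gamma$ cannot be dispensed with. For $M\le\hat\Gamma\le M^2\le T$, RF has regret $\tilde O(\sqrt{\hat\Gamma T})$ without changes and $\tilde O(M^2\sqrt{T/\hat\Gamma})$ with one global jump. By Theorem 1, Part 3, the product of these bounds is optimal up to logarithms. Without jumps there is no such trade-off.

**Theorem 3.** *Under the assumptions of §4.3, the tuning-free variant has regret at most*
$$\frac C{\underline\mu}\left(K\Lambda^2\sqrt{\left(M+\sqrt M\,N_1\right)T}+K^2\Lambda M+KM^{3/2}\right).$$

The instances in Theorem 1 have $\mu_t^m(k)\ge1/8$, so the lower bound applies in this setting too.

### 5.2. Performance Analysis

We analyze the forecaster in four steps. Call a change-point *broad* if $s_j>\sqrt M$, and let $Q$ be the number of broad change-points. Starting a new interval at each of them divides the horizon into $Q+1$ *stretches*.

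For a stretch $I=[u,u']$, let $n_I$ be the total breadth of the change-points in $(u,u']$. Let $\mathcal U_I$ be the set of markets that none of them affects. Since $\sqrt MN_0\le M+N_0\min\{N_0,M\}$,
$$\sum_I\left(M+\sqrt M\,n_I\right)=M+\sqrt M\sum_j\min\{s_j,\sqrt M\}\le2\Gamma.\tag{2}$$

**Step 1: Establish confidence bounds.** Let $\delta=(MT)^{-10}$.

**Lemma 1.** *For every $v$, $\sum_{t\ge v}\min\{1,w_{v,t}^2\}\le\Lambda^2$. Moreover, the following hold on an event $\mathcal E$ of probability at least $1-3MT\delta$.*

1. *$|Y_t-y_t|\le R/4$ in every observation period.*
2. *$|\hat\mu_{v,t}^m-\mu_t^m|\le w_{v,t}$ whenever no change-point in $(v,t]$ affects $m$.*
3. *$\left|\sum_{m\in\mathcal U_I}(\hat\mu_{u,t}^m-\mu_t^m)\right|\le\sqrt M\,w_{u,t}$ for every stretch $I=[u,u']$ and every $t\in I$.*

**Step 2: Bound the local errors.**

**Lemma 2.** *Consider a stretch $I=[u,u']$, expert $u$, a period $t\in I$ and a market $m$. Let $v$ be the last change-point in $(u,t]$ that affects $m$, or $v=u$ if there is none. On $\mathcal E$,*
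$$|\tilde\mu_t^m-\mu_t^m|\le3\min\{1,w_{v,t}\}.$$
*If in addition $m\in\mathcal U_I$ and $w_{u,t}\le1$, then $\tilde\mu_t^m=\hat\mu_{u,t}^m$.*

**Step 3: Bound the error of the corrected sum.** This is the main step. It charges each local change only order $\sqrt M$.

**Lemma 3.** *For every stretch $I=[u,u']$,*
$$\mathsf E\sum_{t\in I}\min\left\{(y_t-f_{u,t})^2,R^2\right\}\le C\Lambda^3\left(M+\sqrt M\,n_I\right).$$

**Step 4: Combine the stretches and remove the truncation.** The term $N_0\min\{N_0,M\}$ enters here, because jumps can move total demand by more than $R$ between observations.

**Lemma 4.** *Summing over all observation periods except the first, $\mathsf E\sum_t(\hat y_t-y_t)^2\le C\Lambda^3\Gamma$.*

Appendix B derives Theorems 2 and 3 from Lemma 4.

## 6. Examples

Corollary 1 and Remark 1 give the following rates, for fixed $K$ and large $T$, up to logarithmic factors.

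| Changes allowed | Minimax regret |
|---|---|
| None | $M^{1/2}\sqrt T$ |
| $J\ge1$ first-order changes, each of breadth at least $\sqrt M$ | $M^{1/2}\sqrt{JT}$ |
| Three first-order changes per market, at market-specific times | $M^{3/4}\sqrt T$ |
| One zeroth-order change of breadth $s$ | $(M^{1/2}+s)\sqrt T$ |
| $J\ge1$ zeroth-order changes of breadth $M$ | $M\sqrt{JT}$ |

The second and third rows show the effect of timing. If all markets pass through the stages of a life cycle together, the firm keeps its full advantage of scale. If they pass through them at different times, regret rises by a factor $M^{1/4}$.

## 7. Concluding Remarks

In the model of CWX, both kinds of change-point lead to regret of order $\sqrt T$. They differ in their dependence on the number of markets, and in that respect jumps are the more costly kind.

Our bounds are tight up to logarithms only for fixed $K$ and for the horizons in Corollary 1. They are worst-case bounds, and the slope changes in the hard instances shrink with $T$. The forecaster runs in polynomial time, but the degree is high and we have not tested it numerically. The optimal joint dependence on $K$ and $M$ is not settled here.

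## References

Abbasi-Yadkori Y, Pál D, Szepesvári C (2011) Improved algorithms for linear stochastic bandits. *NeurIPS*.

Abe N, Long PM (1999) Associative reinforcement learning using linear probabilistic concepts. *ICML*.

Auer P, Gajane P, Ortner R (2019) Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*.

Besbes O, Zeevi A (2011) On the minimax complexity of pricing in a changing environment. *Operations Research* 59(1):66–79.

Blum A, Mansour Y (2007) From external to internal regret. *Journal of Machine Learning Research* 8:1307–1324.

Brégère M, Huard M (2020) Online hierarchical forecasting for power consumption data. arXiv:2003.00585.

Cai TT, Low MG (2004) Minimax estimation of linear functionals over nonconvex parameter spaces. *Annals of Statistics* 32(2):552–576.

Cao Y, Xie Y, Gebraeel N (2018) Multi-sensor slope change detection. *Annals of Operations Research* 263(1):163–189.

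Cesa-Bianchi N, Mansour Y, Stoltz G (2007) Improved second-order bounds for prediction with expert advice. *Machine Learning* 66:321–352.

Chen Y, Wen Z, Xie Y. Dynamic pricing in an evolving and unknown marketplace. Manuscript.

Collier O, Comminges L, Tsybakov AB (2017) Minimax estimation of linear and quadratic functionals on sparsity classes. *Annals of Statistics* 45(3):923–958.

Foster DJ, Rakhlin A (2020) Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.

Garivier A, Moulines E (2011) On upper-confidence bound policies for switching bandit problems. *ALT*.

Haldane JBS (1945) On a method of estimating frequencies. *Biometrika* 33(3):222–225.

Herbster M, Warmuth MK (1998) Tracking the best expert. *Machine Learning* 32:151–178.

Hyndman RJ, Ahmed RA, Athanasopoulos G, Shang HL (2011) Optimal combination forecasts for hierarchical time series. *Computational Statistics & Data Analysis* 55(9):2579–2589.

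Jiang F, Zhao Z (2026) On non-stationary dynamic pricing: Adaptivity and optimality. arXiv:2607.24115.

Keskin NB, Zeevi A (2017) Chasing demand: Learning and earning in a changing environment. *Mathematics of Operations Research* 42(2):277–307.

Kivinen J, Warmuth MK (1997) Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation* 132(1):1–63.

Lepski OV (1991) On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* 35(3):454–466.

Levy O, Touitou N, Rosenberg A (2026) Nonstationary multi-armed bandits with heterogeneous arm classes. arXiv:2611.37460.

Manegueu AG, Carpentier A, Yu Y (2021) Generalized non-stationary bandits. arXiv:2102.00725.

Suk J, Kpotufe S (2022) Tracking most significant arm switches in bandits. *COLT*.

Wei CY, Luo H (2021) Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*.

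## Appendix A: Proofs for §3

Take $p_1=1/2$ and $p_2=1$. Any further prices lie below $1/2$ and have the same demand as $p_1$. They give the same information as $p_1$ and less revenue, so we may assume they are never posted.

We use three kinds of market.

| Kind | $(\theta(1),\theta(2))$ | Contribution to $g_t(1)-g_t(2)$ at market size $S$ |
|---|---|---|
| A | $(1,1/4)$ | $S/4$ |
| B | $(1/2,1/2)$ | $-S/4$ |
| Neutral | $(1,1/2)$ | $0$ |

Let $G=\lfloor M/2\rfloor$. The *balanced instance* has $G$ markets of kind A, $G$ of kind B, and one neutral market if $M$ is odd. All its market sizes are $1/2$.

**Lemma 5.** *Consider a window of $L$ periods and functions $\phi_1,\dots,\phi_r$ on it with values in $[0,\eta]$, where $\eta\le1/2$. For each of the kinds A and B, fix a pool of at least $\max\{r,G/2\}$ markets of that kind. Independently of the earlier history, choose a kind by a fair coin and a uniformly random list of $r$ distinct markets from its pool. Modify the balanced instance by adding $\phi_i(t)$ to the size of the $i$th listed market. Suppose that either*

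*(i) $r^2\le G$ and $64\eta^2L\le1$, or*

*(ii) $r=1$, $64\eta^2L\le G$, and the policy observes only total sales.*

*Then the expected regret in the window is at least $\frac1{16}\sum_{i,t}\phi_i(t)$.*

**Proof of Lemma 5.** Let $P_A$ and $P_B$ be the laws of the policy's history, through the end of the window, given the chosen kind. Let $P_0$ be the law when nothing is added.

We show that $P_A$ and $P_B$ are each within total variation distance $1/4$ of $P_0$. They are then within $1/2$ of each other, so in each period the wrong price is posted with probability at least $1/4$. The wrong price loses $\frac14\sum_i\phi_i(t)$, and the lemma follows.

Under $P_0$, a market with purchase probability $\theta$ sells with probability $\mu=\theta/2$. Note that $\theta^2/(\mu(1-\mu))\le4$.

(i) Adding $\phi$ to a market's size gives the one-period likelihood ratio
$$1+\frac{\theta\phi\,(X-\mu)}{\mu(1-\mu)}.$$
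The product of two such ratios has conditional mean at most $1+4\phi\phi'$. Consider two lists from one pool that share $O$ markets. By successive conditioning, the product of their likelihood ratios has $P_0$-mean at most $\exp(4\eta^2LO)\le e^{O/16}$.

Let the two lists be independent and put $x=e^{1/16}-1$. Any $i$ given markets all belong to a random list with probability at most $(2r/G)^i$. Expanding $(1+x)^O$ over subsets of the first list gives
$$1+\chi^2(P_A,P_0)\le\mathsf E(1+x)^O\le(1+2xr/G)^r\le e^{2x}<5/4.$$
The total variation distance is at most $\frac12\sqrt{\chi^2}<1/4$.

(ii) Under $P_0$, the sales of the $G$ markets of kind A sum to a binomial variable $Y$. Adding $\phi$ to the size of one of them multiplies its probability mass function by
$$1+\frac{\theta\phi\,(Y-G\mu)}{G\mu(1-\mu)}.$$
The $\chi^2$ divergence, and hence the Kullback–Leibler divergence, is at most $4\eta^2/G$. Adding the other markets' sales cannot increase it. By the chain rule, $\mathrm{KL}(P_A,P_0)\le4\eta^2L/G\le1/16$. Pinsker's inequality gives a distance below $1/4$.

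The same arguments apply to $P_B$. **Q.E.D.**

**Proof of Theorem 1.** For Part 1 it suffices to prove one lower bound for each term of $\Gamma$. In each case we bound the average regret over random conforming instances. Pools consist of all markets of their kind.

*Part 1, the term $M$.* Let $r=\lfloor\sqrt G\rfloor\ge\sqrt M/4$. Apply Lemma 5(i) to the whole horizon with $\phi_i\equiv1/(8\sqrt T)$. These instances have no change-points, and the regret is at least $r\sqrt T/128$.

*Part 1, the term $\sqrt MN_1$.* Keep $r$ and let $n=\lfloor N_1/(6\sqrt M)\rfloor$. If $n=0$, the previous bound suffices.

Otherwise form *bundles* of first-order entries, adding entries to a bundle until their values $\min\{s_j,\sqrt M\}$ sum to at least $r$. A bundle has at most $r$ entries and uses less than $2\sqrt M$ of the total $N_1$. So there are $3n$ disjoint bundles.

Starting in period 2, take $n$ consecutive windows of length $L=5\lfloor(T-1)/(5n)\rfloor$, and give each window three bundles. Assign the entries of these bundles to distinct periods in the first, third and last fifth of the window, respectively. This is possible because $T\ge C_0\Gamma$ implies $L/5\ge r$.

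For each $i\le r$, choose periods $t_i^1<t_i^2<t_i^3$, one from each bundle, using no period more often than the breadth of its entry. Let $\phi_i$ rise linearly from 0 at $t_i^1$ to $\eta=1/(8\sqrt L)$ at $t_i^2$, fall linearly to 0 at $t_i^3$, and vanish elsewhere. Its slopes are at most $5\eta/L$ in absolute value. This is at most $1/T$ because $T\ge C_0n^3$. Also
$$\sum_t\phi_i(t)=\eta(t_i^3-t_i^1)/2\ge\eta L/4.$$

Make the random choice of Lemma 5 independently in each window. Every resulting instance has only first-order change-points and conforms to the profile. The average regret is at least
$$nr\eta L/64=nr\sqrt L/512\ge c\sqrt{\sqrt M\,N_1T}.$$

*Part 1, the term $N_0\min\{N_0,M\}$.* Assume $N_0\ge1$. Now let $r=\min\{N_0,M\}$ and $n=\max\{1,\lfloor N_0/(4M)\rfloor\}$, so that $N_0/8\le nr\le N_0$. There are $2n-1$ disjoint bundles of zeroth-order entries, each with at most $r$ entries and total breadth at least $r$. This is clear for $n=1$. For $n>1$, a greedily formed bundle uses less than $2M$ of the total $N_0$.

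In the *baseline*, all sizes are $1/2$, $r$ markets are of kind A, and the rest are neutral. Price 1 is better by $r/8$. To *switch* one of these $r$ markets is to raise its $\theta(2)$ to $3/4$. Once all are switched, price 2 is better by $r/8$. Switching does not affect sales at price 1. One bundle suffices to switch all $r$ markets, or to switch them back, within $r$ periods.

Let $D=\lfloor\sqrt{T/(2n)}\rfloor$. Since $nr^2\le\Gamma$, we have $D\ge2r$. Take $n$ windows, each made of blocks $0,\dots,D$ of $D$ periods. Block 0 is used to undo any switch from the previous window. Independently in each window, with probability $1/2$ nothing else happens. Otherwise the markets are switched in the first $r$ periods of a uniformly chosen block among $1,\dots,D$.

Fix a window. Let $\nu$ be the expected number of its blocks $1,\dots,D$ in which price 2 is posted when nothing happens. The probability that price 2 is never posted in a given block is unchanged if the switch occurs in that block. So the regret in the window is at least
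$$\frac12\cdot\nu\cdot\frac r8+\frac12\left(1-\frac\nu D\right)\frac D2\cdot\frac r8\ge\frac{rD}{32}.$$
Summing over windows gives $nrD/32\ge c\sqrt{rN_0T}$.

*Part 2.* Use the first-order construction with $r=1$, $n=\lfloor J_1/3\rfloor$, one entry per bundle, and $\eta=\sqrt G/(8\sqrt L)$. The condition $T\ge C_0MJ_1^3$ gives $5\eta/L\le1/T$, and hence also $\eta\le1/5$. By Lemma 5(ii), the regret is at least $n\sqrt{GL}/512\ge c\sqrt{MJ_1T}$.

*Part 3.* Use the baseline with $r=s$. There, price 2 is posted at most $8\mathcal R_0/s$ times in expectation. Let $n=\lfloor16\mathcal R_0/s\rfloor+1$, and take $n$ blocks of length $D=\lfloor(T-1)/n\rfloor$ starting in period 2.

In some block, price 2 is never posted with probability at least $1/2$. Switching all $s$ markets at the start of that block gives $\mathcal R_1\ge sD/16$, which is also true if $D=0$. Therefore
$$\mathcal R_1+s\ge\frac{s(T-1)}{16n}\ge\frac{s^2(T-1)}{256(\mathcal R_0+s)}.$$
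**Q.E.D.**

**Remark 1.** If $N_1\le M$, then $nr\le G/2$ in the first-order construction of Part 1. We may then draw in advance, for each kind, $n$ disjoint uniformly random lists, one per window. Given the lists and coins of all other windows, Lemma 5 applies with the unused markets as pools. The same lower bound follows, and no market changes more than three times. Conversely, an instance with at most three first-order changes per market has $N_1\le3M$.

## Appendix B: Proofs for §5

**Proof of Lemma 1.** We use Theorem 2 and Lemma 11 of Abbasi-Yadkori et al. (2011). Suppose that responses equal $x_t^\top\vartheta$ plus conditionally $\varsigma$-sub-Gaussian noise, with predictable regressors. Let $\hat\vartheta_t$ be the ridge estimate with penalty $\lambda$ from the data before $t$, and let $V_t$ be the regularized Gram matrix. Their first result is that, with probability at least $1-\delta$, for all $t$,
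$$\|\hat\vartheta_t-\vartheta\|_{V_t}\le\varsigma\sqrt{2\log\left(\det(V_t/\lambda)^{1/2}/\delta\right)}+\sqrt\lambda\,\|\vartheta\|.\tag{3}$$
The second is that $\sum_{t\le T}\min\{1,x_t^\top V_t^{-1}x_t\}\le2\log\det(V_{T+1}/\lambda)$.

Here $\lambda=1/M$ and $\det(V_t/\lambda)\le(1+MT)^2$. The second result gives the first claim, since $4\log(1+MT)\le\Lambda$.

For Part 1, Hoeffding's inequality gives $|Y_t-y_t|\le R/4$ with conditional probability at least $1-2e^{-2\Lambda}\ge1-\delta$.

For Part 2, apply (3) to market $m$ from period $v$ until its next change. We have $\varsigma=1/2$ and $\|\vartheta\|\le3$, because $|b_j^m|\le1$ and $|a_j^m|\le2$. The right side of (3) is at most $\sqrt{6\log(MT)}+3\le\sqrt\Lambda$. The Cauchy–Schwarz inequality gives the claim.

For Part 3, the ridge estimate is linear in the responses, so we apply (3) to $\sum_{m\in\mathcal U_I}Z_t^m$. Now $\varsigma=\sqrt M/2$ and $\|\vartheta\|\le3M$, so the right side is at most $\sqrt{M\Lambda}$.

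A union bound over at most $T+MT+T$ events completes the proof. **Q.E.D.**

**Proof of Lemma 2.** After the projection with index $v$, the error is at most $3w_{v,t}$. Every later interval contains $\mu_t^m$, so no later projection increases the error. The final projection makes the error at most 2. This proves the first claim.

Now let $m\in\mathcal U_I$. The widths are nondecreasing in their first index, so for $u\le v'\le t$,
$$|\hat\mu_{u,t}^m-\hat\mu_{v',t}^m|\le w_{u,t}+w_{v',t}\le2w_{v',t}.$$
If $w_{u,t}\le1$, then also $\hat\mu_{u,t}^m\in[-1,2]$. Hence no projection moves it. **Q.E.D.**

**Proof of Lemma 3.** By Lemma 1, at most $\Lambda^2$ observation periods in $I$ are inactive. They contribute at most $\Lambda^2R^2=16M\Lambda^3$. In the rest of the proof, sums over $t$ run over the active periods of $I$.

*Choosing the tests.* For each market outside $\mathcal U_I$, cut $I$ at the change-points that affect it. For each resulting piece, choose a test with that market and interval whose line is within $1/(MT)$ of $\mu_t^m$ on the piece. These tests form a deterministic set $\mathcal H^*$ with $|\mathcal H^*|\le2n_I$. Put
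$$e_t=y_t-f_{u,t},\qquad\rho_t=y_t-\sum_m\tilde\mu_t^m-\sum_{h\in\mathcal H^*}h_t.$$
Then $\rho_t$ is within $1/T$ of $\sum_{m\in\mathcal U_I}(\mu_t^m-\tilde\mu_t^m)$. In particular, $|\rho_t|\le3M$ always.

On $\mathcal E$, Lemmas 1 and 2 give $|\rho_t|\le\sqrt Mw_{u,t}+1/T$, and $\sum_th_t^2\le18\Lambda^2+2$ for each $h\in\mathcal H^*$. Since $\mathcal E$ fails with probability at most $3(MT)^{-9}$,
$$\mathsf E\sum_t\rho_t^2\le CM\Lambda^2,\qquad\mathsf E\sum_th_t^2\le C\Lambda^2\quad(h\in\mathcal H^*).\tag{4}$$

*The potential.* Let $W_{h,t}$ be the weight used in period $t$, and $W_h'$ the weight at the end of $I$. All weights are positive because $|z_th_t/10|\le1/2$. We use $x\ge\log x$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. This gives
$$1+\frac1{10}\sum_tz_t\sum_{h\in\mathcal H}W_{h,t}h_t=\sum_{h\in\mathcal H}W_h'\ge\sum_{h\in\mathcal H^*}\log W_h'\ge\sum_{h\in\mathcal H^*}\left(-\Lambda+\frac1{10}\sum_tz_th_t-\frac1{100}\sum_th_t^2\right).$$
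By definition, $e_t-\rho_t=\sum_{h\in\mathcal H^*}h_t-\sum_{h\in\mathcal H}W_{h,t}h_t$. Rearranging and using (4),
$$\mathsf E\sum_tz_t(e_t-\rho_t)\le10+Cn_I\Lambda^2.\tag{5}$$

*From (5) to the squared error.* Let $\bar z_t$ be the conditional mean of $z_t$ just before the sales of period $t$. Both $e_t$ and $\rho_t$ are determined by then. Put $\bar e_t=\min\{|e_t|,R\}$. Recall that $z_t$ is the truncation of $(e_t+Y_t-y_t)/R$. The noise $Y_t-y_t$ has mean zero. Its absolute value is at most $M$, and exceeds $R/4$ with probability at most $\delta$. There are two cases.

- If $|e_t|\le R/2$, truncation occurs with probability at most $\delta$ and changes the value by at most $M/R$. So $|\bar z_t-e_t/R|\le\delta M/R$.
- If $|e_t|>R/2$, then $z_t\,\mathrm{sgn}(e_t)\ge1/4$ with probability at least $1-\delta$. So $\bar z_te_t\ge|e_t|/8\ge R/16$, while $|\bar z_t|\le1$.

In both cases,
$$\bar z_te_t\ge\frac{\bar e_t^2}{16R}-\delta M,\qquad|\bar z_t|\le\frac{2\bar e_t}R+\delta M.$$
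Using $2\bar e_t|\rho_t|\le\bar e_t^2/32+32\rho_t^2$, we obtain
$$\bar z_t(e_t-\rho_t)\ge\frac{\bar e_t^2}{32R}-\frac{32\rho_t^2}R-4\delta M^2.$$
Together with (4) and (5), this gives
$$\mathsf E\sum_t\bar e_t^2\le CR\left(1+n_I\Lambda^2\right)+CM\Lambda^2\le C\Lambda^3\left(M+\sqrt M\,n_I\right).$$
**Q.E.D.**

**Proof of Lemma 4.** Let $u(t)$ be the start of the stretch containing $t$. Put $\bar f_t=\Pi_tf_{u(t),t}$ and $\bar Y_t=\Pi_tY_t$.

The function $\exp(-x^2/(8R^2))$ is concave for $|x|\le2R$. Hence $\exp(-(\bar Y_t-\hat y_t)^2/(8R^2))$ is at least the normalizing constant of the update in period $t$. The product of these constants is the mean of $\exp(-\text{total squared loss}/(8R^2))$ over a random sequence of experts. That sequence starts uniformly and is redrawn uniformly with probability $1/T$ at each step.

The sequence $u(t)$ changes at most $Q$ times, so it has probability at least $T^{-1-2Q}/e$. Therefore
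$$\sum_t\left[(\bar Y_t-\hat y_t)^2-(\bar Y_t-\bar f_t)^2\right]\le8R^2(Q+1)\Lambda.\tag{6}$$

Let $\sigma_t$ be the total breadth of the zeroth-order change-points in $(t^-,t]$, capped at $M$. Then $\sum_t\sigma_t^2\le N_0\min\{N_0,M\}$. Apart from jumps, each $\mu_t^m$ moves by at most $1/T$ per period. So
$$|y_t-y_{t^-}|\le4\sqrt M+\sigma_t\le R/4+\sigma_t.$$
On $\mathcal E$ there are two cases.

- If $\sigma_t\le R/4$, then $y_t$ and $Y_t$ both lie within $R$ of $Y_{t^-}$. Hence $\bar Y_t=Y_t$, and $(y_t-\bar f_t)^2\le4\min\{(y_t-f_{u(t),t})^2,R^2\}$.
- If $\sigma_t>R/4$, then $y_t$, $Y_t$, $\bar Y_t$, $\bar f_t$ and $\hat y_t$ all lie within $5\sigma_t$ of $Y_{t^-}$. The squared distance between any two of them is at most $100\sigma_t^2$.

Thus, on $\mathcal E$, replacing $\bar Y_t$ by $Y_t$ in (6) costs at most $200\sum_t\sigma_t^2$. Off $\mathcal E$, these squared distances are at most $(M+2R)^2$, and their expected total is at most $C$.

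After the replacement, the left side of (6) has the same expectation as $\sum_t[(y_t-\hat y_t)^2-(y_t-\bar f_t)^2]$, because $Y_t-y_t$ has conditional mean zero. By the two cases above and Lemma 3,
$$\mathsf E\sum_t(\hat y_t-y_t)^2\le C\Lambda^3\sum_I\left(M+\sqrt M\,n_I\right)+C\Lambda^2M(Q+1)+CN_0\min\{N_0,M\}.$$
By (2), this is at most $C\Lambda^3\Gamma$. **Q.E.D.**

**Proof of Theorem 2.** There are at most $2\sqrt M$ batches, so Step 2 of RF costs at most $2KM^{3/2}$. It ensures that consecutive observations of each price are at most $H\le2T/\sqrt M$ apart. It also supplies each forecaster's first observation.

Consider a period of Step 3 and drop the index $t$. Let $k^*$ be an optimal price, $\varepsilon_k=\hat g(k)-g(k)$ and $d_k=\hat g(\hat k)-\hat g(k)$. Then
$$g(k^*)-g(k)=d_k+\varepsilon_k-d_{k^*}-\varepsilon_{k^*}.$$
We have
$$\sum_kq(k)d_k\le\frac{K-1}\gamma,\qquad\varepsilon_k\le\frac1{4\gamma}+\gamma\varepsilon_k^2,\qquad-\varepsilon_{k^*}\le\frac1{\gamma q(k^*)}+\frac\gamma4q(k^*)\varepsilon_{k^*}^2.$$
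Also $1/q(k^*)\le K+\gamma d_{k^*}$, including when $k^*=\hat k$. So the conditional expected regret in the period is at most $2K/\gamma+2\gamma\sum_kq(k)\varepsilon_k^2$.

Sum over periods and apply Lemma 4 to each of the $K$ forecasters, using $p_k\le1$. This gives
$$\mathrm{Regret}^{\mathrm{RF}}(T)\le2KT/\gamma+C\gamma K\Lambda^3\Gamma+2KM^{3/2}.$$
Substituting $\gamma$ proves the theorem. **Q.E.D.**

**Proof of Theorem 3.** *Accuracy of the ratios.* Fix a pair $(a,k)$, an update count $n$ and a period $t$. Let $t_i$ be the first period of the $i$th round played with this pair. Let $\chi_i^m$ indicate that market $m$ had fewer than $\nu$ anchor sales in the pair's earlier rounds. This indicator is known before the round.

By the multiplicative Chernoff bound, the probability that $n$ such rounds are completed with fewer than $\nu$ anchor sales in some market is at most $Me^{-\underline\mu n/8}\le Me^{-\Lambda}$. If they are completed and this does not happen, then
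$$\nu\sum_m\left(\hat r^m\mu_t^m(a)-\mu_t^m(k)\right)=\sum_{i\le n}\sum_m\chi_i^m\left[\mu_t^m(a)X_{t_i+1}^m-\mu_t^m(k)X_{t_i}^m\right].$$

Because the demand ratios are constant in time, each bracket has conditional mean $\mu_t^m(a)\left(\mu_{t_i+1}^m(k)-\mu_{t_i}^m(k)\right)$. This is at most $1/T$ in absolute value. The centered sum is a martingale with at most $2Mn$ increments, each of range at most 1. By the Azuma–Hoeffding inequality, its absolute value exceeds $\sqrt{Mn\Lambda}$ with probability at most $2e^{-\Lambda}$.

Now use $\nu\ge\underline\mu n/4$ and take a union bound, recalling that $K\le T$. With probability at least $1-\delta$, every computed estimate satisfies
$$\left|\sum_m\hat r^m\mu_t^m(a)-\sum_m\mu_t^m(k)\right|\le\beta(a,k)\quad\text{for all }t.\tag{7}$$
The failure event contributes at most a constant to the regret.

*Regret in one round.* The forced rounds, and the last period if $T$ is odd, cost at most $CKM^{3/2}$. Consider any other round, starting in period $t$, and put $\Delta_t(k)=\max_{k'}g_t(k')-g_t(k)$.

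The anchor $a$ and the challenger $\kappa(a)$ are both uniform on the chosen cycle. Also $\Delta_{t+1}\le\Delta_t+2M/T$. So the expected regret of the round is at most $2\,\mathsf E\Delta_t(\kappa(a))+2M/T$.

The index $U_t(\kappa(a)|a)$ is infinite in at most $K^2n_0$ rounds, and these contribute at most $K^2n_0M$ to $\sum\Delta_t(\kappa(a))$. In the remaining rounds, all indices of the anchor are finite. Define
$$\epsilon_t=\max_k\left|\hat y_t(k|a)-\sum_m\hat r^m\mu_t^m(a)\right|,$$
where $\hat r^m$ is the current estimate for the pair $(a,k)$. By (7) and the choice of $\kappa(a)$,
$$\Delta_t(\kappa(a))\le2\epsilon_t+2\beta(a,\kappa(a)).$$

*Summing over rounds.* The count $n$ in $\beta(a,k)$ is at least half the number of earlier rounds played with that pair. There are $K^2$ pairs, so the Cauchy–Schwarz inequality gives
$$\sum\beta(a,\kappa(a))\le\frac C{\underline\mu}\left(K\sqrt{M\Lambda T}+M\right).$$

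At most $K^2\Lambda$ forecasters are created. Given the history at a forecaster's creation, its constants $c^m$ are fixed. Its consecutive observations are at most $2H\le4T/\sqrt M$ periods apart, so Lemma 4 applies conditionally. Every forecaster in the definition of $\epsilon_t$ observes period $t$, and its scaled error at its first observation is at most $4M/\underline\mu$. Another use of the Cauchy–Schwarz inequality gives
$$\mathsf E\sum\epsilon_t\le\frac4{\underline\mu}\left(\sqrt{T\cdot K^2\Lambda\cdot C\Lambda^3\Gamma}+K^2\Lambda M\right).$$
Adding these bounds, with $\Gamma=M+\sqrt MN_1$, proves the theorem. **Q.E.D.**
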